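# Optimality of adaptive Haar tight framelets for edges on bounded domains and graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how sparsely edges can be represented on general point sets. On $n$ random points in $[0,1]^d$, every tight frame needs of order $n^{1-1/d}$ coefficients to bring the average coefficient tail of a half-space below $cn^{-1/d}$. The frame may depend on the points and have any redundancy, and the bound extends to nonlinear Lipschitz coefficient maps. In the plane it holds for every well-separated point set, including the pixel grid. Conversely, every weighted point set has a Haar basis in which all semialgebraic sets of bounded complexity have squared $N$-term error $O(N^{-1/(d-1)})$. The two bounds match up to constants. We also construct a bounded domain on which no frame improves the exponent of the directional Haar tight framelets.

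**Keywords:** directional Haar tight framelets · bounded domains · graph signal processing · point clouds · curvelets · stable nonlinear approximation

## 1 Introduction and motivation

The sparse representation of edges is a central theme of applied harmonic analysis. For a planar image that is smooth away from a piecewise $C^2$ curve, the squared $N$-term error of wavelets is of order $N^{-1}$. Curvelets [CD] and shearlets [GL, KL1] reduce it to $N^{-2}\log^3N$. In three dimensions the rate improves from $N^{-1/2}$ to $N^{-1}\log^2N$ [KLL]. These results have led to directional transforms on pixel grids [CDDY] and on bounded domains [KL2, GKMPR].

Many data sets, however, live on scattered points or on the vertices of a graph. There one usually builds Haar-type systems from a hierarchy of clusters [GNC, CMZ, ZZ, HM]. Xiao and Zhuang [XZ] brought the two subjects together. Extending the directional Haar tight framelets of [HLZ], they constructed a tight frame from any hierarchical partition of any compact set. They then applied it to digraphs by placing the vertices in the unit square. Their motivation was the better sparsity of directional systems, but they gave no approximation rates. Their work suggests two questions.

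1. Does every bounded domain carry a tight frame that represents edges at a better rate than Haar framelets?
2. What is the best rate for edges on a finite set of vertices in $\mathbb R^d$, and which systems attain it?

The answer to the first question is no (Theorem 2). For the second, give each of $n$ vertices mass $1/n$, and consider for a tight frame $\{g_i\}$ the quantity
$$\sum_i\min\{|\langle f,g_i\rangle|^2,\,1/n\}.$$
For an orthonormal basis, this is the ideal denoising risk of Donoho and Johnstone [DJ] under unit noise at each vertex. In the plane, the continuous theory suggests the value $n^{-1/2}$ for wavelets and $n^{-2/3}\log n$ for curvelets. We prove that for random vertices, and for all well-separated vertices when $d=2$,
$$\inf_{\text{tight frames}}\ \sup_{\text{half-spaces }H}\ \sum_i\min\{|\langle\chi_H,g_i\rangle|^2,\,1/n\}\ \asymp\ n^{-1/d}.\tag{1}$$
The lower bound (Theorem 3) is our main result. It shows that no discrete curvelet or shearlet tight frame, and no learned one, retains the continuous rate for point samples of straight edges. The upper bound (Theorem 4) is attained by a Haar basis on every weighted point set, and it covers curved algebraic edges too.

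The classical lower bound for cartoon images [Do] embeds large hypercubes in the signal class and stops at the curvelet exponent. It cannot give (1), since half-spaces cut out only $O(n^d)$ subsets of $n$ points. The closest earlier results we know come from discrete geometry. The order $n^{1-1/d}$ occurs in the squared discrepancy of half-spaces [Al, CMS], in range searching without subtraction [Ch], and in the product of update and query times for range searching [La]. Those results concern colourings or exact data structures, rather than approximation in arbitrary frames.

The idea of the proof is as follows. A thin slab is the difference of two half-spaces. If half-spaces have sparse coefficients, then a typical frame element interacts strongly with only a few slabs. We prove an uncertainty principle that rules this out: a function on the vertices cannot have its filtered Radon transform concentrated on a small set of hyperplanes.

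Several ingredients are borrowed. Averaging an oscillating profile over hyperplanes comes from [Al, CMS]. For random points we use Maurey's empirical method, as in work on restricted isometries [RV, HR]. We add a variance estimate and a localization argument that remove the usual logarithmic losses. In the plane we separate transversal from nearly parallel directions, as in [BG]. The upper bound rests on matchings with low crossing number [CW, Ha].

Section 2 proves a general lower bound and applies it to bounded domains. Section 3 treats vertex sets. Examples and remarks follow in Sections 4 and 5, and the three lemmas are proved in Section 6.

## 2 Stable representations of edges on bounded domains

Throughout, $d\ge2$, and $|\cdot|$ applied to a subset of $\mathbb R^d$ denotes Lebesgue measure. Positive constants $c,C$ depend only on $d$ unless stated otherwise. Tight frames have frame bound one.

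Let $\mu$ be a finite Borel measure. Given a hierarchical partition $\{\mathcal B_j\}$, the *Haar tight framelets* of [XZ] consist of the normalized constant function and the functions
$$\psi=\frac{\mu(B'')\chi_{B'}-\mu(B')\chi_{B''}}{\sqrt{\mu(B)\mu(B')\mu(B'')}}.\tag{2}$$
There is one such function for each pair of children $B',B''\in\mathcal B_{j+1}$ of a block $B\in\mathcal B_j$, and we say that it has level $j$. For Lebesgue measure on a compact set, and block diameters tending to zero, they form a tight frame [XZ, Theorem 1]. On a finite set refined to singletons, with at most two children per block, they form an orthonormal basis.

We compare these systems with a much larger class. The Lipschitz condition below follows the notion of stability in [CDPW].

**Definition 1.** Let $\kappa\ge1$. A *$\kappa$-stable representation* of a family $\mathcal S$ of Borel sets consists of a finite or countable system $\{g_i\}\subset L_2(\mu)$ and a map $\alpha:\mathcal S\to\ell_2$ such that
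$$\sum_i|\langle f,g_i\rangle|^2\le\|f\|^2,\qquad \|\alpha(S)-\alpha(S')\|_{\ell_2}\le\kappa\|\chi_S-\chi_{S'}\|$$
for all $f\in L_2(\mu)$ and $S,S'\in\mathcal S$. Let $\alpha^*_1(S)\ge\alpha_2^*(S)\ge\cdots$ be the ordered moduli of the coefficients, and put
$$\mathcal E_N(S):=\Big\|\chi_S-\sum_i\alpha_i(S)g_i\Big\|^2+\sum_{k>N}\alpha_k^*(S)^2,$$
$$\mathcal R_\tau(S):=\Big\|\chi_S-\sum_i\alpha_i(S)g_i\Big\|^2+\sum_i\min\{|\alpha_i(S)|^2,\tau\}.$$

A tight frame with $\alpha_i(S)=\langle\chi_S,g_i\rangle$ is $1$-stable, and $\mathcal E_N$ is its coefficient tail. For an orthonormal basis this is the squared best $N$-term error. After rescaling, a frame with bounds $a\le b$ and its canonical dual give a $\sqrt{b/a}$-stable representation. Soft thresholding in a tight frame is also $1$-stable. If at most $N$ coefficients survive, then $\mathcal E_N$ is its squared reconstruction error.

The two quantities are related by
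$$\mathcal R_\tau=\min_{N\ge0}(\mathcal E_N+N\tau).\tag{3}$$
If $\mathcal R_\tau\le C\tau^{1/d}$, the minimizing $N$ is at most $C\tau^{1/d-1}$. Hence
$$\mathcal R_\tau\le C\tau^{1/d}\ \ (0<\tau\le1)\quad\Longrightarrow\quad \mathcal E_N\le C'N^{-1/(d-1)}\ \ (N\ge1).\tag{4}$$

We next set up the Radon transform. Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. Equip $\Omega:=\mathbb S^{d-1}\times\mathbb R$ with $d\nu=d\sigma\,ds$, and write $H(\theta,s):=\{x:\theta\cdot x\le s\}$. The symbol $\mathbb E_H$ denotes the $\nu$-average over the half-spaces with $|s|\le2\sqrt d$.

Fix a real smooth function $\varphi$ supported in $[-3d,3d]$, equal to $1$ on $[-2d,2d]$, and orthogonal to all polynomials of degree less than $d$. The last condition can be arranged by adjusting $\varphi$ on $(2d,3d)$. For $x\in\mathbb R^d$ and $v\in L_2(\Omega)$, set
$$b_x(\theta,s):=\varphi(\theta\cdot x-s),\qquad F_v(x):=\int_\Omega v\,b_x\,d\nu .$$

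A *cell* is a cube $q=k+[0,1)^d$ with $k\in\mathbb Z^d$. If $x_q$ is its centre, then
$$\Omega_q:=\{(\theta,s):|\theta\cdot x_q-s|\le4d\}$$
contains the support of $b_x$ for every $x\in q$.

**Lemma 1.**

(a) *For smooth $w$ on $\mathbb S^{d-1}$ and $x,y\in\mathbb R^d$,*
$$\Big|\int_\Omega w(\theta)\,b_xb_y\,d\nu\Big|\le C\|w\|_{C^d}(1+|x-y|)^{-d-1}.$$

(b) *If $G$ has at most one point in each cell, then $\|\sum_{x\in G}a_xb_x\|_2^2\le C\sum_x|a_x|^2$. Also, $\int_{\mathbb R^d}|F_v|^2\le C\|v\|_2^2$.*

(c) *If $\|v\|_2\le1$ and $u>0$, then at most $Cu^{-2d}$ cells satisfy $\int_{\Omega_q}|v|\,d\nu>u$.*

The uncertainty principle takes the following form.

**Definition 2.** Let $\kappa\ge1$ and $0<\varepsilon\le1$. A finite set $G\subset\mathbb R^d$ is *$(\kappa,\varepsilon)$-diffuse* if it has at most one point in each cell and
$$\sum_{x\in G}F_v(x)^2\le\frac1{4\kappa^2}\qquad\text{for all real }v\text{ with }\|v\|_2\le1,\ \|v\|_1\le\varepsilon .$$

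A unit vector of $L_2(\Omega)$ supported on a set of measure at most $\varepsilon^2$ has $L_1$ norm at most $\varepsilon$. By duality, a diffuse set therefore satisfies
$$\int_E\Big|\sum_{x\in G}a_xb_x\Big|^2d\nu\le\frac1{4\kappa^2}\sum_{x\in G}|a_x|^2\qquad\text{whenever }\nu(E)\le\varepsilon^2.\tag{5}$$
For complex $a_x$, treat the real and imaginary parts separately.

**Lemma 2.** *There is $c_1=c_1(d)\in(0,(4d)^{-d}]$ with the following property. Let $\kappa\ge1$, and draw $n$ independent points in $\mathbb R^d$ from a density bounded by $c_1\kappa^{-2}/n$. With probability at least $1-e^{-n/8}$, the sample contains a $(\kappa,c_1\kappa^{-10d})$-diffuse set of at least $n/2$ points.*

**Lemma 3.** *There is an absolute constant $C_1\ge8$ such that, for every $\kappa\ge1$, each finite subset of $\mathbb R^2$ with pairwise distances at least $C_1\kappa^2$ is $(\kappa,(C_1\kappa)^{-1})$-diffuse.*

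These lemmas are proved in Section 6. The next theorem turns them into lower bounds.

**Theorem 1.** *Let $L\ge4d$ and $\tau>0$, and let $G\subset[0,L]^d$ be a $(\kappa,\varepsilon)$-diffuse set of $n$ points. Let $\mu$ be a measure on $[0,1]^d$ of total mass at most $2n\tau$. Suppose that for each $x\in G$ there is a Borel set $A_x$ such that $\mu(A_x)=\tau$ and $LA_x$ lies in the cell of $x$. Then every $\kappa$-stable representation of the half-spaces in $L_2(\mu)$ satisfies*
$$\mathbb E_H\mathcal R_\tau(H)\ge c\,\frac{\varepsilon^2n\tau}{\kappa^2L}.$$

*Proof.* The argument has three steps.

**1) Passing to slabs.** Dilate by $L$, and replace $\mu,g_i,\alpha$ by $\mu/\tau,\sqrt\tau g_i,\alpha/\sqrt\tau$. We may then assume that $\tau=1$, that $\mu$ lives on $[0,L]^d$, and that $\mathbb E_H$ averages over $|s|\le2L\sqrt d$. The functions $\chi_{A_x}$ are now orthonormal.

All integrals in $\omega=(\theta,s)$ below are taken over $|s|\le L\sqrt d+3d$. This range contains the supports of the $b_x$, $x\in G$. Put
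$$H^\pm_\omega:=H(\theta,s\pm1),\qquad T_\omega:=H^+_\omega\setminus H^-_\omega,$$
$$t_i(\omega):=\alpha_i(H^+_\omega)-\alpha_i(H^-_\omega),\qquad r_\omega:=\chi_{T_\omega}-\sum_it_i(\omega)g_i .$$
These depend measurably on $\omega$, because $\alpha(H)$ is a Lipschitz function of $\chi_H$. Each point of $[0,L]^d$ lies in $T_\omega$ for a set of $\omega$ of measure $2$. Stability therefore gives
$$\sum_i\|t_i\|_2^2\le\kappa^2\int\mu(T_\omega)\,d\nu\le4\kappa^2n.\tag{6}$$
Since $\min\{|a-b|^2,1\}\le2\min\{|a|^2,1\}+2\min\{|b|^2,1\}$, we also have
$$\Gamma:=\int\Big(\|r_\omega\|^2+\sum_i\min\{|t_i(\omega)|^2,1\}\Big)d\nu\le16L\sqrt d\ \mathbb E_H\mathcal R_1(H).\tag{7}$$

**2) Testing.** Let $w_\omega:=\sum_{x\in G}b_x(\omega)\chi_{A_x}$. Then $\int\|w_\omega\|^2d\nu\le Cn$. If $A_x$ meets $T_\omega$, then $|\theta\cdot x-s|\le1+\sqrt d\le2d$, so $b_x(\omega)=1$. Hence
$$\int\langle\chi_{T_\omega},w_\omega\rangle\,d\nu=2n.$$

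Write $a_{i,x}:=\langle g_i,\chi_{A_x}\rangle$ and $h_i(\omega):=\langle g_i,w_\omega\rangle=\sum_xa_{i,x}b_x(\omega)$. The Bessel condition in Definition 1 implies $\|g_i\|\le1$. Together with Lemma 1(b), it gives
$$\|a_i\|_{\ell_2}\le1,\qquad\sum_i\|a_i\|_{\ell_2}^2\le n,\qquad\|h_i\|_2\le C\|a_i\|_{\ell_2}.\tag{8}$$
Expanding $\chi_{T_\omega}$, we obtain
$$2n\le C\sqrt{n\Gamma}+\sum_i\int|t_i||h_i|\,d\nu .\tag{9}$$

**3) Splitting the sum.** Let $E_i:=\{|t_i|>1\}$ and $I:=\{i:\nu(E_i)>\varepsilon^2\}$. Then $\#I\le\Gamma/\varepsilon^2$. We apply the Cauchy–Schwarz inequality to three parts of the sum in (9).

- The integrals over the complements of the $E_i$ contribute at most $C\sqrt{n\Gamma}$, by (8).
- The integrals over $E_i$ with $i\notin I$ contribute at most $(4\kappa^2n)^{1/2}(n/(4\kappa^2))^{1/2}=n$, by (5), (6) and (8).
- The integrals over $E_i$ with $i\in I$ contribute at most $(4\kappa^2n)^{1/2}(C\,\#I)^{1/2}$, by (6) and (8).

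Thus $n\le C\kappa\varepsilon^{-1}\sqrt{n\Gamma}$, so $\Gamma\ge c\varepsilon^2n/\kappa^2$. The theorem follows from (7). ∎

We now answer the first question. Let $\mathcal P$ be the family of polytopes $H\cap Q$, where $H$ is a half-space and $Q\subset[0,1]^d$ is an axis-parallel cube.

**Theorem 2.**

(a) *On every compact $K\subset[0,1]^d$ with $|K|>0$, the Haar tight framelets of the dyadic partition satisfy $\mathcal E_N(S)\le CN^{-1/(d-1)}$ for all convex $S$ and all $N\ge1$.*

(b) *There is a set $K\subset[0,1]^d$, the closure of a connected open set, with the following property. For every $\kappa$ and every $\kappa$-stable representation of $\mathcal P$ in $L_2(K)$,*
$$\sup_{P\in\mathcal P}\mathcal E_N(P)\ge N^{-1/(d-1)}(\log N)^{-C}\qquad\text{for all }N\ge N_0(d,\kappa).$$

*Proof.* (a) The blocks are the intersections of $K$ with dyadic cubes, with null blocks ignored. The boundary of $S$ meets at most $C2^{j(d-1)}$ cubes of side $2^{-j}$. Only these cubes give nonzero coefficients at level $j$. Each gives at most $\binom{2^d}2$ of them, of squared modulus at most $2^{-jd}$. Hence, for $\tau\le1$,
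$$\mathcal R_\tau(S)\le\tau+C\sum_{j\ge0}2^{j(d-1)}\min\{2^{-jd},\tau\}\le C\tau^{1/d},$$
and (4) applies.

(b) For $j\ge2$, let $L_j:=\lceil(2^jj^2/c_1)^{1/d}\rceil$. Apply Lemma 2 to $2^j$ uniform points in $[0,L_j)^d$. It gives a $(j,c_1j^{-10d})$-diffuse set $G_j$ with at least $2^{j-1}$ points.

The cubes $Q_j:=(1/j,0,\dots,0)+[0,j^{-2}]^d$ are disjoint and converge to the origin. Scale and translate $[0,L_j]^d$ onto $Q_j$, and let $K_j$ be the image of the cells that meet $G_j$. Each of these small cubes has volume $\tau_j:=(j^2L_j)^{-d}\ge j^{-C}2^{-j}$.

Join the interiors of the small cubes in $K_j$ to one another, and to one small cube of $K_{j+1}$, by finitely many straight open tubes. Let $K$ be the closure of the resulting connected open set. We take the tubes thin enough that $|K\cap Q_j|\le2|K_j|$ for all $j$.

Given a $\kappa$-stable representation and $j\ge\max\{2,\kappa\}$, restrict the $g_i$ to $K\cap Q_j$ and use the coefficient map $H\mapsto\alpha(H\cap Q_j)$. This is a $j$-stable representation of the half-spaces in $L_2(K\cap Q_j)$, and restriction does not increase $\mathcal R_\tau$. Identify $Q_j$ with the unit cube, keeping masses unchanged. Theorem 1 then gives $P_j\in\mathcal P$ with
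$$\mathcal R_{\tau_j}(P_j)\ge2\tau_jN_j,\qquad N_j:=j^{-C}2^{j(1-1/d)}.$$
By (3), $\mathcal E_N(P_j)\ge\tau_jN$ for $N\le N_j$.

For large $N$, take the least $j\ge2$ with $N_j\ge N$. Then $\kappa\le j\le C\log N$ and $2^j\le N^{d/(d-1)}(\log N)^C$. Consequently $\tau_jN\ge N^{-1/(d-1)}(\log N)^{-C}$. ∎

## 3 Graph signal representations

In this section the vertices form a finite set $V\subset\mathbb R^d$. The lower bound allows every system of functions on $V$. It therefore covers systems derived from any graph, digraph, Laplacian or coarse-grained chain on $V$.

### 3.1 A lower bound for all stable representations

**Theorem 3.** *Let $\kappa,\Lambda\ge1$. Let $V\subset[0,1]^d$ have $n$ points, and let $\mu$ be the uniform probability measure on $V$. Assume one of the following.*

(a) *The points are drawn independently from a density bounded by $\Lambda$.*

(b) *We have $d=2$, and the pairwise distances are at least $(\Lambda n)^{-1/2}$.*

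*Then, with probability at least $1-e^{-n/8}$ in case* (a) *and always in case* (b)*, all $\kappa$-stable representations of the half-spaces in $L_2(\mu)$ simultaneously satisfy*
$$\mathbb E_H\mathcal R_{1/n}(H)\ge2\delta\,n^{-1/d},\qquad\delta:=c\,\kappa^{-C}\Lambda^{-1/d}.$$
*In particular,*
$$\mathbb E_H\mathcal E_N(H)\ge\delta\,n^{-1/d}\qquad\text{for all }N\le\delta\,n^{1-1/d}.\tag{10}$$

*Proof.* In case (a), put $L:=(\Lambda n\kappa^2/c_1)^{1/d}$. By Lemma 2, with the stated probability $LV$ contains a $(\kappa,c_1\kappa^{-10d})$-diffuse set $G$ of at least $n/2$ points. In case (b), put $L:=C_1\kappa^2(\Lambda n)^{1/2}$ and $G:=LV$, and use Lemma 3.

In both cases Theorem 1 applies with $\tau=1/n$ and $A_x=\{x/L\}$, which gives the first assertion. Inequality (10) follows from (3). ∎

### 3.2 Haar bases that attain the bound

Let $\mathcal S_D$ consist of the Boolean combinations of at most $D$ polynomial inequalities of degree at most $D$ in $\mathbb R^d$. A set *crosses* a pair of points if it contains exactly one of them. We use the following known result.

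**Matching theorem** ([CW, Ha]; see [M1, Section 5.4]). *Let $d>1$. Suppose that, for every $k\ge1$, any $k$ sets of a family divide the ground set into at most $C_0k^d$ classes according to membership. Then every subset of even size $m$ has a perfect matching in which each set of the family crosses at most $C(d,C_0)\,m^{1-1/d}$ pairs.*

The hypothesis holds for $\mathcal S_D$, because $k$ polynomials of bounded degree on $\mathbb R^d$ have $O(k^d)$ sign patterns [M2, Section 6.2].

**Theorem 4.** *Let $D\ge1$, let $V\subset\mathbb R^d$ be finite, and let $\mu$ be a probability measure with positive masses on $V$. There is a hierarchical partition of $V$, with at most two children per block, whose Haar basis satisfies*
$$\mathcal R_\tau(S)\le C\tau^{1/d},\qquad\mathcal E_N(S)\le CN^{-1/(d-1)}$$
*for all $S\in\mathcal S_D$, $0<\tau\le1$ and $N\ge1$. Here $C$ depends only on $d$ and $D$.*

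*Proof.* **1) The partition.** Choose $J$ with $2^{-J}\le\min_x\mu(\{x\})$, and let $\mathcal B_J$ consist of the singletons. Every block will carry a representative point. We maintain the property that at most one block of $\mathcal B_j$ has mass less than $2^{-j}$.

Given $\mathcal B_{j+1}$, consider its blocks with mass in $[2^{-j-1},2^{-j})$. There are at most $2^{j+1}$ of them. Set one aside if their number is odd. Apply the matching theorem to the representatives of the others, and merge the matched blocks. Call these merges *regular*.

At most two blocks of mass less than $2^{-j}$ now remain. If there are two, merge them as well, and call this merge *irregular*. Each merged block inherits the representative of one child, and all other blocks are unchanged. This defines $\mathcal B_j$ and preserves the property. In particular, $\mathcal B_0=\{V\}$.

**2) Telescoping.** Let $f=\chi_S$. The constant function and the irregular merges contribute at most
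$$\tau+\sum_{j\ge0}\min\{2^{1-j},\tau\}\le C\tau^{1/d}$$
to $\mathcal R_\tau(S)$. It remains to treat the regular Haar functions. By (2), those of level $i$ are bounded by $2^{(i+1)/2}$.

On each block of $\mathcal B_j$, let $f_j$ take the value of $f$ at the representative. Then $f_J=f$, the function $f_0$ is constant, and
$$f_{j+1}-f_j=\sum_{A\in\mathcal A_j}\pm\chi_A .$$
Here $\mathcal A_j\subset\mathcal B_{j+1}$ contains one child from each merge whose two representatives are crossed by $S$. Thus
$$\#\mathcal A_j\le C2^{j(1-1/d)},\qquad\mu(A)<2^{-j}\ \ (A\in\mathcal A_j),\qquad\|f_{j+1}-f_j\|^2\le C2^{-j/d}.$$

**3) The coefficients.** Choose $k\ge0$ with $2^{-k-1}<\tau\le2^{-k}$. We write the sequence of regular coefficients of $f$ as $\xi+\eta+\zeta$. Let $\xi$ be the contribution of the differences $f_{j+1}-f_j$ with $j\ge k$. The triangle inequality gives $\|\xi\|_{\ell_2}^2\le C2^{-k/d}$.

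Now let $j<k$ and $A\in\mathcal A_j$. The function $\chi_A$ has no nonzero coefficient at levels $i>j$. At each level $i\le j$ it has at most one nonzero regular coefficient, of modulus at most $2^{-j}2^{(i+1)/2}$. Assign this coefficient to $\eta$ if $i>2j-k$, and to $\zeta$ otherwise. Then
$$\#\operatorname{supp}\eta\le C\sum_{j<k}(k-j)2^{j(1-1/d)}\le C2^{k(1-1/d)},$$
$$\|\zeta\|_{\ell_1}\le C\sum_{j<k}2^{-j/d}\,2^{j-k/2}\le C2^{k(1/2-1/d)}.$$
Entry by entry,
$$\min\{|\xi+\eta+\zeta|^2,\tau\}\le2|\xi|^2+\tau\,\mathbf 1_{\eta\ne0}+2\sqrt\tau\,|\zeta| .$$
Summing gives $\mathcal R_\tau(S)\le C\tau^{1/d}$, and (4) gives the bound on $\mathcal E_N$. ∎

Theorems 3 and 4 prove (1). They also determine the best rate that can be guaranteed on all vertex sets.

**Corollary 1.** *For fixed $d\ge2$, $D\ge1$ and $\kappa\ge1$, and all $N\ge1$,*
$$\sup_{(V,\mu)}\ \inf_{\kappa\text{-stable representations}}\ \sup_{S\in\mathcal S_D}\mathcal E_N(S)\ \asymp\ N^{-1/(d-1)},$$
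*where $(V,\mu)$ ranges over the weighted sets of Theorem 4. The same holds if the infimum is restricted to Haar bases.*

*Proof.* The upper bound is Theorem 4. For the lower bound, note that $\mathcal S_D$ contains the half-spaces, and apply (10) to $n=\lceil(N/\delta)^{d/(d-1)}\rceil$ uniform random points. ∎

## 4 Illustration examples

### 4.1 Example 1: the pixel grid and a digraph

Theorem 3(b) applies to the $m\times m$ pixel grid with $\Lambda=1$. Give each pixel unit mass. Then, for every tight frame, discarding all but $cm$ coefficients of a binary half-plane image discards coefficient energy at least $cm$ on average.

Next consider the directed torus on $\mathbb Z_m^2$, $m\ge3$, with arcs from $(a,b)$ to $(a+1,b)$ and $(a,b+1)$. The two undirected graphs associated with it in [XZ] are regular. Cluster one by rows and the other by columns. The construction of [XZ] then assigns to $(a,b)$ a square of side $m^{-2}$ with centre
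$$m^{-2}\big(am+b+\tfrac12,\ bm+a+\tfrac12\big).$$
These $n=m^2$ centres are at least $(m-1)/m^2$ apart. Hence (1) holds for the digraph signals that threshold a linear combination of the two coordinates.

### 4.2 Example 2: lattices in higher dimensions

Theorem 3(b) is false for $d\ge3$. Identify the grid of $n=m^d$ points with $\{1,\dots,m\}^d$, $m\ge2$, and use the discrete Fourier basis.

Every half-space $H$ cuts out a set $\{k:a\cdot k\le b\}$, where $b$ and the entries of $a$ are integers of size $O(m^d)$. To see this, consider the polyhedron of all $(a,b)$ with $a\cdot k-b\le0$ at the grid points in $H$ and $a\cdot k-b\ge1$ at the others. Take a vertex, apply Cramer's rule, and clear the denominator.

Thus $\chi_H(k)=\chi_I(a\cdot k\bmod W)$ for an interval $I\subset\mathbb Z_W$ with $W=O(m^{d+1})$. The Fourier coefficients of $\chi_I$ have $\ell_1$ norm $O(\log m)$. For every real $t$, so do those of $l\mapsto e^{itl}$ on $\{1,\dots,m\}$. Both bounds follow by summing a geometric series.

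The Fourier coefficients of $\chi_H$ therefore have $\ell_1$ norm $O(\log^{d+1}m)$. Since $\min\{|z|^2,1/n\}\le|z|/\sqrt n$,
$$\mathcal R_{1/n}(H)\le Cn^{-1/2}\log^{d+1}n .$$
From dimension three on, half-spaces are thus polynomially sparser on a lattice than they can be on random points.

### 4.3 Example 3: axis-parallel blocks do not suffice

Give equal masses to the points $(k/n,\ k/n+(-1)^k/(3n))$, $1\le k\le n$. Axis-parallel boxes cut out runs of consecutive indices, while the indicator of $\{x_2\le x_1\}$ alternates between $1$ and $0$.

For a binary hierarchy of such boxes, an $N$-term Haar expansion is constant on each of at most $3N+1$ runs. A run of length $\ell$ contributes squared error at least $(\ell-1)/(4n)$. Hence $\mathcal E_N\ge\frac14\big(1-\frac{3N+1}n\big)$. The blocks in Theorem 4 therefore cannot be required to be axis-parallel boxes.

## 5 Final remarks

1. Stability cannot simply be dropped. A rescaled dictionary of all half-space indicators on $V$ represents each of them with one term. Likewise, a curvelet expansion in the plane can be restricted to the domain $K$ of Theorem 2. That theorem shows that its coefficients are not a Lipschitz function of the signal on $K$.

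2. Theorem 3 concerns point samples and the resolution $\tau=1/n$. It does not exclude gains from directionality at coarser accuracy on evenly spread points. It makes no claim about images formed by averaging over pixels.

3. Theorem 4 uses only the hypothesis of the matching theorem. It therefore holds for any family of vertex subsets satisfying that hypothesis, with no embedding in $\mathbb R^d$.

4. We have not determined the best dependence on $\kappa$, the smallest possible loss in Theorem 2(b), or the optimal order on lattices for $d\ge3$.

## 6 Proofs

Let $M\ge1$ be a common bound for $|\varphi|$ and $|\varphi'|$.

### Proof of Lemma 1

(a) Put $z=x-y$ and $\Phi(t):=\int\varphi(t+s)\varphi(s)\,ds$. The function $\Phi$ is supported in $[-6d,6d]$ and annihilates polynomials of degree less than $d$. The integral to be estimated equals $\int w(\theta)\Phi(\theta\cdot z)\,d\sigma$, so the claim is clear for $|z|<12d$.

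Let $|z|\ge12d$. On $[-\frac12,\frac12]$, the image of $w\,d\sigma$ under $\theta\mapsto\theta\cdot z/|z|$ has a density $p$ with $\|p\|_{C^d}\le C\|w\|_{C^d}$. The integral becomes
$$|z|^{-1}\int\Phi(t)\,p(t/|z|)\,dt .$$
Subtracting from $p$ its Taylor polynomial of degree $d-1$ at zero gives the bound.

(b) By (a), the Gram matrix of $\{b_x\}_{x\in G}$ has bounded absolute row sums. Schur's test gives the first assertion. Its dual form is $\sum_{x\in G}|F_v(x)|^2\le C\|v\|_2^2$. Apply this to $G=y+\mathbb Z^d$ and integrate over $y\in[0,1)^d$.

(c) We have
$$\nu(\Omega_q\cap\Omega_{q'})\le8d\,\sigma\{\theta:|\theta\cdot(x_q-x_{q'})|\le8d\}\le\frac C{1+|x_q-x_{q'}|}.\tag{11}$$
For fixed $q$, the sum of the right side over any $m$ distinct cells $q'$ is at most $Cm^{1-1/d}$. If $m$ cells satisfy the inequality in (c), then summing over them gives
$$mu\le\Big\|\sum_q\chi_{\Omega_q}\Big\|_2\le Cm^{1-1/(2d)}.$$
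Hence $m\le Cu^{-2d}$. ∎

### Proof of Lemma 2

Put $\rho:=c_1\kappa^{-2}\le1/8$ and $\gamma:=1/(4d)$. Let $\lambda_0\le1/32$ be a sufficiently small power of two, depending only on $d$. The parameter $\lambda$ runs through $\lambda_0,\lambda_0/2,\lambda_0/4,\dots$. For each $\lambda$, set
$$R:=\lambda^{-8d},\qquad\beta:=\lambda^{2-\gamma}.$$
A *$\lambda$-box* is a cube $Q=R(k+[0,1)^d)$ with $k\in\mathbb Z^d$. It is a union of cells.

For each $\lambda$-box, fix a family $\mathcal D_Q$ of continuous functions on $Q$ that contains zero. We require every function $x\mapsto\pm\varphi(\theta\cdot x-s)$ to be uniformly within $\lambda^2$ of a member. Discretizing $\theta$ and the offset from the centre of $Q$, we can arrange that $\#\mathcal D_Q\le\lambda^{-A}$ with $A=A(d)$.

**1) Selecting the points.** Call a finite set $G$ *admissible* if it has at most one point in each cell and satisfies the following condition. For every $\lambda$, every $\lambda$-box $Q$, every $m\ge1$ and all $h_1,\dots,h_m\in\mathcal D_Q$, the set
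$$Z=\Big\{x\in Q:\Big|\beta\sum_{l=1}^mh_l(x)\Big|>\frac\lambda2\Big\}$$
obeys
$$\#(G\cap Z)\le2\rho|Z|+(A+1)m\log(1/\lambda)+1.\tag{12}$$

Call a $\lambda$-box *bad* if the full sample violates (12) in it. Condition on one sample point, which determines its $\lambda$-box $Q$. For a fixed $Z\subset Q$, the number $Y$ of other sample points in $Z$ is binomial with mean at most $\rho|Z|$. Hence $\mathbb Ee^Y\le e^{2\rho|Z|}$, and
$$\mathbb P(Y>2\rho|Z|+t)\le e^{-t}.$$
The conditional probability that $Q$ is bad is therefore at most
$$\sum_{m\ge1}\lambda^{-Am}\lambda^{(A+1)m}\le2\lambda .$$

Summing over $\lambda$, a given sample point lies in some bad box with probability at most $4\lambda_0\le1/8$. It shares its cell with another sample point with probability at most $\rho\le1/8$. Deleting all points of these two kinds leaves an admissible set of expected size at least $3n/4$.

Subsets of admissible sets are admissible. Thus the largest size of an admissible subset of the sample changes by at most one when one point is changed. By McDiarmid's bounded differences inequality, this size is at least $n/2$ with probability at least
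$$1-e^{-2(n/4)^2/n}=1-e^{-n/8}.$$

It remains to prove that every admissible $G$ is diffuse. Fix a real $v$ with $\|v\|_2\le1$ and $\|v\|_1\le\lambda_0/M$, and write $F=F_v$. We shall show that, for every $\lambda$,
$$\#\{x\in G:|F(x)|>\lambda\}\le2\rho\,\big|\{|F|>\lambda/4\}\big|+C\lambda^{\gamma-2}\log(1/\lambda).\tag{13}$$

**2) Localization.** Fix $\lambda$ and put $U(q):=\int_{\Omega_q}|v|\,d\nu$. Call a cell *active* if $U(q)>\lambda/(4M)$, and *heavy* if $U(q)>\lambda^{2\gamma}$. By Lemma 1(c), there are at most $C\lambda^{-2d}$ active cells and at most $C\lambda^{-1}$ heavy cells.

For a $\lambda$-box $Q$, let $\Omega(Q)$ be the union of the $\Omega_q$ over the active cells $q\subset Q$. Put $v_Q:=v\chi_{\Omega(Q)}$. On the active cells of $Q$ we have $F_{v_Q}=F$. On its other cells, both functions have modulus at most $\lambda/4$. Hence
$$F_{v_Q}(x)=F(x)\qquad\text{if }x\in Q\text{ and either value has modulus greater than }\lambda/4.\tag{14}$$

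Distinct boxes whose indices agree modulo two are at distance at least $R$. So any $\omega$ that belongs to more than $2^d$ of the sets $\Omega(Q)$ lies in
$$W:=\bigcup\big\{\Omega_q\cap\Omega_{q'}:\ q,q'\text{ active},\ |x_q-x_{q'}|\ge R\big\}.$$
By (11), $\nu(W)\le C\lambda^{-4d}/R=C\lambda^{4d}$. At most $C\lambda^{-2d}$ of the sets $\Omega(Q)$ are nonempty. Therefore
$$\sum_Q\|v_Q\|_1\le2^d\|v\|_1+C\lambda^{-2d}\nu(W)^{1/2}\le C.$$

Let $\mathcal Q$ be the set of $\lambda$-boxes in which $|F|$ exceeds $\lambda$ somewhere. For $Q\in\mathcal Q$, (14) gives $\|v_Q\|_1\ge\lambda/M\ge\beta$, provided $\lambda_0$ is small. The integers $m_Q:=\lceil\|v_Q\|_1/\beta\rceil$ thus satisfy
$$\beta m_Q\le2,\qquad\sum_{Q\in\mathcal Q}m_Q\le C\lambda^{\gamma-2}.\tag{15}$$

**3) Approximation in one box.** Fix $Q\in\mathcal Q$, and define independent random functions $\xi_1,\dots,\xi_{m_Q}$ as follows. With probability $\|v_Q\|_1/(\beta m_Q)$, draw $\omega$ from the density $|v_Q|/\|v_Q\|_1$ and set $\xi_l(x):=\operatorname{sign}(v(\omega))\,b_x(\omega)$. Otherwise set $\xi_l:=0$.

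The sum $\beta\sum_l\xi_l(x)$ has mean $F_{v_Q}(x)$, and each summand is bounded by $M\beta$. If $x$ lies in a cell $q$ that is not heavy, its variance is at most
$$\beta\int|v_Q|\,b_x^2\,d\nu\le M^2\beta U(q)\le M^2\beta\lambda^{2\gamma}.$$
For such $x$, Bernstein's inequality gives
$$\mathbb P\Big(\Big|\beta\sum_l\xi_l(x)-F_{v_Q}(x)\Big|>\frac\lambda8\Big)\le2\exp\Big(-\frac{c\lambda^2}{\beta\lambda^{2\gamma}+\beta\lambda}\Big)\le2\exp(-c'\lambda^{-\gamma}).$$

The union of the non-heavy cells of $Q$ contains a $\lambda^2$-net of at most $CR^d\lambda^{-2d}$ points. This number is polynomial in $1/\lambda$. For small $\lambda_0$, some realization therefore has error at most $\lambda/8$ on the whole net.

Both functions are $2M$-Lipschitz, by (15). Replacing each $\xi_l$ by a nearby $h_l\in\mathcal D_Q$ adds an error of at most $2\lambda^2$. Hence, off the heavy cells of $Q$,
$$\Big|\beta\sum_{l=1}^{m_Q}h_l-F_{v_Q}\Big|\le\frac\lambda8+(4M+2)\lambda^2\le\frac\lambda4 .$$

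Let $Z_Q$ be the set $Z$ belonging to these $h_l$. By (14), the inclusions
$$Q\cap\{|F|>\lambda\}\subset Z_Q\subset Q\cap\{|F|>\lambda/4\}$$
hold off the heavy cells. The heavy cells have total volume at most $C/\lambda$ and contain at most $C/\lambda$ points of $G$. Apply (12) to each $Z_Q$, sum over $\mathcal Q$, and use (15). This proves (13).

**4) Summing the levels.** We have $|F|\le M\|v\|_1\le\lambda_0$. Every nonzero value of $|F|$ therefore lies in $(\lambda,2\lambda]$ for one of our $\lambda<M\|v\|_1$. Multiply (13) by $4\lambda^2$ and sum over these $\lambda$. With Lemma 1(b), this gives
$$\sum_{x\in G}F(x)^2\le C\rho\int_{\mathbb R^d}F^2+C\sum_{\lambda<M\|v\|_1}\lambda^\gamma\log(1/\lambda)\le C\big(\rho+\|v\|_1^{1/(5d)}\big).$$

The constants $\lambda_0$ and $C$ do not depend on $c_1$. Take $c_1\le\lambda_0/M$. If $\|v\|_1\le c_1\kappa^{-10d}$, the right side is at most $C(c_1+c_1^{1/(5d)})\kappa^{-2}$. This is at most $1/(4\kappa^2)$ once $c_1$ is small enough. ∎

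### Proof of Lemma 3

Let $G$ be the given set and $R:=\lfloor C_1\kappa^2\rfloor$. Clearly $G$ has at most one point in each cell.

Write $\theta=(\cos t,\sin t)$. Choose a smooth nonnegative $\pi$-periodic partition of unity $\{\zeta_k(t)\}_{k\in\mathbb Z_R}$. We take $\zeta_k$ supported within $\pi/R$ of $k\pi/R+\pi\mathbb Z$, with $|\zeta_k^{(l)}|\le CR^l$ for $l\le2$. For a real $v$ with $\|v\|_2\le1$, put $F_k:=F_{\zeta_kv}$. Then $F_v=\sum_kF_k$.

*Nearly parallel directions.* The Gram matrix of $\{\zeta_kb_x\}_{x\in G}$ has diagonal entries at most $C/R$. By Lemma 1(a) with $w=\zeta_k^2$, its other entries have modulus at most $CR^2|x-y|^{-3}$. Since $G$ is $R$-separated, the absolute row sums are at most $C/R$. Schur's test and duality give
$$\sum_{x\in G}F_k(x)^2\le\frac CR\int_{\{\zeta_k\ne0\}}v^2\,d\nu .$$
The sets $\{\zeta_k\ne0\}$ have bounded overlap. Thus the pairs $k,k'$ at cyclic distance at most two contribute at most $C/R$ to
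$$\sum_{x\in G}F_v(x)^2=\sum_{k,k'}\sum_{x\in G}F_k(x)F_{k'}(x).$$

*Transversal directions.* For every other pair $k,k'$, directions in the two supports differ by at least $\pi/R$ modulo $\pi$. Two strips of width $12$ with such normals meet in a parallelogram of diameter at most $CR$. This parallelogram contains at most $C$ points of $G$. Hence $\sum_{x\in G}|b_x(\omega)b_x(\omega')|\le C$ for the corresponding $\omega,\omega'$, and
$$\sum_{x\in G}|F_k(x)F_{k'}(x)|\le C\|\zeta_kv\|_1\|\zeta_{k'}v\|_1 .$$

Adding the two contributions gives
$$\sum_{x\in G}F_v(x)^2\le C\big(R^{-1}+\|v\|_1^2\big).$$
For $\|v\|_1\le(C_1\kappa)^{-1}$ and $C_1$ large enough, this is at most $1/(4\kappa^2)$. ∎

## References

[Al] R. Alexander, Geometric methods in the study of irregularities of distribution, *Combinatorica* 10 (1990).

[BG] J. Bourgain, L. Guth, Bounds on oscillatory integral operators based on multilinear estimates, *Geom. Funct. Anal.* 21 (2011).

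[CD] E. Candès, D. Donoho, New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities, *Comm. Pure Appl. Math.* 57 (2004).

[CDDY] E. Candès, L. Demanet, D. Donoho, L. Ying, Fast discrete curvelet transforms, *Multiscale Model. Simul.* 5 (2006).

[CDPW] A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk, Optimal stable nonlinear approximation, arXiv:2009.09907.

[Ch] B. Chazelle, Lower bounds on the complexity of polytope range searching, *J. Amer. Math. Soc.* 2 (1989).

[CMS] B. Chazelle, J. Matoušek, M. Sharir, An elementary approach to lower bounds in geometric discrepancy, *Discrete Comput. Geom.* 13 (1995).

[CMZ] C. Chui, H. Mhaskar, X. Zhuang, Representation of functions on big data associated with directed graphs, *Appl. Comput. Harmon. Anal.* 44 (2018).

[CW] B. Chazelle, E. Welzl, Quasi-optimal range searching in spaces of finite VC-dimension, *Discrete Comput. Geom.* 4 (1989).

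[DJ] D. Donoho, I. Johnstone, Ideal spatial adaptation by wavelet shrinkage, *Biometrika* 81 (1994).

[Do] D. Donoho, Sparse components of images and optimal atomic decompositions, *Constr. Approx.* 17 (2001).

[GKMPR] P. Grohs, G. Kutyniok, J. Ma, P. Petersen, M. Raslan, Anisotropic multiscale systems on bounded domains, arXiv:1510.04538.

[GL] K. Guo, D. Labate, Optimally sparse multidimensional representation using shearlets, *SIAM J. Math. Anal.* 39 (2007).

[GNC] M. Gavish, B. Nadler, R. Coifman, Multiscale wavelets on trees, graphs and high dimensional data, *Proc. ICML* (2010).

[Ha] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* 69 (1995).

[HLZ] B. Han, T. Li, X. Zhuang, Directional compactly supported box spline tight framelets with simple structure, arXiv:1708.08421.

[HM] H. Harbrecht, M. Multerer, Samplets: wavelet concepts for scattered data, arXiv:2503.17487.

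[HR] I. Haviv, O. Regev, The restricted isometry property of subsampled Fourier matrices, *Proc. SODA* (2016).

[KL1] G. Kutyniok, W.-Q Lim, Compactly supported shearlets are optimally sparse, arXiv:1002.2661.

[KL2] G. Kutyniok, W.-Q Lim, Shearlets on bounded domains, arXiv:1007.3039.

[KLL] G. Kutyniok, J. Lemvig, W.-Q Lim, Optimally sparse approximations of 3D functions by compactly supported shearlet frames, arXiv:1109.5993.

[La] K. G. Larsen, On range searching in the group model and combinatorial discrepancy, *SIAM J. Comput.* 43 (2014).

[M1] J. Matoušek, *Geometric Discrepancy*, Springer, 1999.

[M2] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.

[RV] M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, *Comm. Pure Appl. Math.* 61 (2008).

[XZ] Y. Xiao, X. Zhuang, Adaptive directional Haar tight framelets on bounded domains for digraph signal representations, arXiv:2008.11966.

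[ZZ] R. Zheng, X. Zhuang, Data-adaptive graph framelets with generalized vanishing moments for graph signal processing, arXiv:2309.03537.
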